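\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Dimension in Swap Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

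\begin{document}
\maketitle

\begin{abstract}
Opportunistic approachability was first achieved through calibrated forecasts, and was recently shown to be achievable without them at a rate whose exponent does not depend on the dimension. We ask whether the same is true of swap regret, for a single learner with a known action set and linear losses in $\R^d$. It is not. For every fixed $d\ge4$ we construct action sets on which every learner incurs swap regret $T^{(d-1)/(d+1)-o(1)}$, and we show that $\tilde O(T^{d/(d+2)})$ is attainable on every action set. The number of rounds needed for average swap regret $\eps$ is therefore between $\eps^{-(d+1)/2+o(1)}$ and $\tilde O(\eps^{-(d+2)/2})$. We also show that regret $\tilde O(\sqrt T)$ is attainable on all action sets exactly when $d\le2$, and that the classical $\sqrt{NT}$ bound for $N$ actions is already tight in dimension three once $T\ge N^7$.
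\end{abstract}

\tableofcontents

\section{Introduction}

Responding to calibrated forecasts of an opponent is a general way to play a repeated game. It minimizes swap regret and so leads to correlated equilibrium \citep{FV97}. It also solves Blackwell approachability, including the opportunistic version in which the target shrinks when the opponent restricts their play \citep{BMS14}. Its drawback is speed. For outcomes in $\R^d$, the standard forecasters converge at rate $T^{-\Theta(1/d)}$.

For several applications this cost can be avoided. \citet{MMOSZ26} obtain opportunistic approachability at rate $T^{-1/3}$ in every dimension. Profile swap regret \citep{ACMMSS25}, one of their motivating examples, can be kept to $\mathrm{poly}(d)\sqrt T$ \citep{AFFLS26}. These algorithms exploit the fact that the learner has to play one known bilinear game, whereas a calibrated forecaster serves all games at once.

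This raises the question of whether the same shortcut exists for the original application. A learner repeatedly chooses from a known set of actions in $\R^d$, and an adversary chooses a linear loss. The learner's swap regret is the largest gain available in hindsight from replacing each action by some other action. \citet{FKOPST25} call such games \emph{structured} and achieve swap regret $\tilde O(T^{(d+1)/(d+3)})$, whatever the number of actions. To our knowledge, the published lower bounds leave open the possibility of regret $C(d)\sqrt T$. Must the exponent of $T$ depend on the dimension, and if so, how?

\subsection{Our Results and Technical Overview}

Let $V_d(T)$ be the minimax swap regret in dimension $d$, and let $V_d(N,T)$ be the same quantity for games with at most $N$ actions. Our main result \textbf{(Theorem~\ref{thm:main})} is a lower bound for every fixed $d\ge4$. We complement it with an improved upper bound \textbf{(Theorem~\ref{thm:upper})}. Together they give
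\[
T^{\frac{d-1}{d+1}-o(1)}\;\le\;V_d(T)\;\le\;\tilde O\big(T^{\frac{d}{d+2}}\big).
\]
The lower exponent in dimension $d+1$ equals the upper exponent in dimension $d$. In particular, the optimal average regret is $T^{-2/d+O(1/d^2)}$, so no method that bypasses calibration can have a dimension-free exponent.

Theorem~\ref{thm:main} also tracks the number of actions. It gives $V_d(N,T)\ge N^{1/2-o(1)}\sqrt T$ whenever $N\le T^{(d-3)/(d+1)}$. In this range the algorithm of \citet{BM07}, which ignores the geometry of the game, is optimal up to a factor $N^{o(1)}$. A short argument \textbf{(Theorem~\ref{thm:three})} gives $V_3(N,T)=\Omega(\sqrt{NT})$ for $2\le N\le T^{1/7}$, and hence $V_3(T)=\Omega(T^{4/7})$. All of our lower bounds use oblivious adversaries.

The natural plan for a lower bound is to present many blocks of noisy losses, each with a different best action, and to collect a square-root fluctuation from each block. In low dimension the learner can \emph{repair} these fluctuations. Each action has only $d$ coordinates of accumulated error, and it can be played again in later blocks whose losses cancel that error. The adversary has to rule out repair for polynomially many actions at once.

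We let the losses follow a point $z$ through a Cantor set of nearly full dimension in $\R^{d-3}$, and we append the coordinate $\|z\|^2$. An action amounts to a prediction $x$ of $z$ together with a budget for the variance $\|z-x\|^2$. Repairs spend this budget. That alone is not enough, since the learner can declare a generous budget and dispose of the remainder on distant points at little cost.

The main idea is to append a second convex function of $z$, whose Bregman divergence is approximately
\[
\|z-x\|^2\Big(1+c\,\frac{\log(1/\|z-x\|)}{\log T}\Big).
\]
The budget now has two coordinates, and their ratio records the distance at which it has to be spent. The adversary occasionally skips about $\sqrt{\log T}$ distance scales. This can strand any budget that was reserved for those scales. To be safe, the learner must keep its remaining budget almost constant from one scale to the next, and so cannot spend it all before the game ends. It follows that an action with little regret is almost never used far from its prediction, which makes repair impossible.

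The upper bound comes from a different observation. Noise is expensive only near wide caps of the action set, and there are few such caps.

Two questions remain open.
\begin{enumerate}
\item What is the exact exponent of $V_d(T)$ for $d\ge3$?
\item Our action sets are built for the purpose. Is the Euclidean ball as hard?
\end{enumerate}

\subsection{Related Work}

\paragraph{Swap Regret with Many Actions}
With $N$ actions and unrestricted losses, the optimal swap regret for large $T$ is $\Theta(\sqrt{NT\log N})$ \citep{BM07,Ito20}. \citet{DDFG24} and \citet{PR24} treat the regime $N\gg T$, and \citet{DFGSZ24} prove a lower bound for extensive-form games. The dimension of the losses in these lower bounds grows with $N$ or with $T$. We borrow from \citet{PR24} the device of an adversary that traverses a tree and randomly skips the remainder of a subtree.

\paragraph{Swap Regret in Fixed Dimension}
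The closest earlier result is the upper bound of \citet{FKOPST25} quoted above. For binary outcomes, which correspond to $d=2$, \citet{HW24} obtain regret $\tilde O(\sqrt T)$ for all decision makers simultaneously. \citet{RDKOST26} obtain such simultaneous guarantees in higher dimension, with bounds that depend on the number of actions, and give evidence that this dependence is needed. Our results show that it is needed even for one known decision maker. Our upper bound uses the projection argument of \citet{Dudley74} and the minimax method of \citet{Hart22}.

\paragraph{Lower Bounds for Calibration}
Repair is also the main obstacle to lower bounds for binary calibration \citep{QV21,DDFGKO25}. Stopping early to preserve an error is an idea of \citet{QV21}. Calibration is now well understood when the dimension is large compared with $1/\eps$ \citep{Peng25,FGMS25,FM26,Tang27}, and \citet{Tang27} also uses events whose durations are hidden from the forecaster. Lower bounds for calibration do not by themselves imply lower bounds for swap regret. The implication goes the other way (Corollary~\ref{cor:cal}).

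\section{Model and Preliminaries}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $B_d(\rho)$ is the centered ball of radius $\rho$ in $\R^d$. For real $y$, put $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. For differentiable $F$, put
\[
D_F(z,x)=F(z)-F(x)-\ip{\nabla F(x)}{z-x}.
\]
The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and on the parameter $\theta$ of Section~\ref{sec:main}.

\subsection{Swap Regret in Structured Games}

The learner knows a finite action set $\Acal\subset B_d(1)$. In round $t=1,\dots,T$ it chooses a distribution $\pi_t$ on $\Acal$ as a function of $\ell_1,\dots,\ell_{t-1}$, and then observes the loss vector $\ell_t\in B_d(1)$.

\begin{definition}[Minimax Swap Regret]
Let
\[
\Reg(a)=\max_{a'\in\Acal}\sum_{t=1}^T\pi_t(a)\ip{a-a'}{\ell_t},
\qquad \Swap=\sum_{a\in\Acal}\Reg(a).
\]
Define $V_d(N,T)=\sup_{|\Acal|\le N}\inf_{\text{learner}}\sup_{\ell_1,\dots,\ell_T}\Swap$ and $V_d(T)=\sup_NV_d(N,T)$.
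\end{definition}

Note that $\Reg(a)\ge0$. A short loss sequence can be padded with zeros, so $V_d(N,T)$ is nondecreasing in $T$. Our lower bounds hold in expectation over a loss sequence whose law does not depend on the learner. They therefore apply to randomized learners as well, including those that sample one action per round.

If the learner uses finitely supported distributions on a compact convex set $\Pcal$, the same formulas define its \emph{full swap regret}.

\begin{lemma}\label{lem:full}
Any learner on $\Pcal=\conv(\Acal)$ induces a learner on $\Acal$ whose swap regret is at most the full swap regret of the original.
\end{lemma}
\begin{proof}
Fix a decomposition $p=\sum_a\rho_p(a)a$ of each $p\in\Pcal$, and play the distribution $\rho_p$ in place of $p$. A swap $\phi:\Acal\to\Acal$ for the new learner gains exactly as much as the swap $p\mapsto\sum_a\rho_p(a)\phi(a)$ for the original.
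\end{proof}

Thus our lower bounds also hold for full swap regret over polytopes.

\section{A Framework for Lower Bounds}\label{sec:framework}

Both of our adversaries run through a fixed list of blocks, add noise in one coordinate, and replace some losses by zero.

\begin{definition}[Erased Schedule]
Divide $Km^2$ rounds into $K$ consecutive blocks of length $m^2$, where $m$ is a positive integer. Erase a random set of blocks, leaving at least $K/2$ in expectation. Independently, draw independent uniform signs $\zeta_t\in\{\pm1\}$. Round $t$ is \emph{active} if its block is not erased and the partial sums of the earlier signs in its block have never reached $\pm m$. Let $\chi_t$ be the indicator of this event. The loss $\ell_t$ is $\chi_t$ times a vector determined by the block and by $\zeta_t$.
\end{definition}

We call $(w_t)$ a \emph{weight sequence} if $w_t$ is $\chi_t$ times a $[0,1]$-valued function of $\ell_1,\dots,\ell_{t-1}$. The example of interest is $w_t=\chi_t\pi_t(a)$. If $X$ is bounded and is determined by the randomness of the erasures and by $\zeta_1,\dots,\zeta_{t-1}$, then
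\begin{equation}\label{eq:mart}
\E[Xw_t\zeta_t]=0.
\end{equation}

\begin{lemma}\label{lem:noise}
Every erased schedule has $\E\sum_t\chi_t\ge Km^2/4$. Moreover, for every weight sequence, every block $I$ and every fixed set of rounds $I'\supseteq I$,
\[
\E\Big|\sum_{t\in I'}w_t\zeta_t\Big|\ge\frac1m\,\E\sum_{t\in I}w_t.
\]
\end{lemma}
\begin{proof}
By Kolmogorov's maximal inequality, the $k$-th round of a surviving block is active with probability at least $1-(k-1)/m^2$. These bounds sum to at least $m^2/2$, which gives the first claim. For the second, let $\Theta=\sum_{t\in I}\chi_t\zeta_t$. Then $|\Theta|\le m$. The cross terms in $\E[\Theta\sum_{t\in I'}w_t\zeta_t]$ vanish by \eqref{eq:mart}, so this expectation equals $\E\sum_{t\in I}w_t$.
\end{proof}

If each action were confined to one block, this noise would produce total regret of order $Km$, which is $\sqrt{KT}$ for $T=Km^2$. The work lies in enforcing such confinement.

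\subsection{Three Dimensions}

As a first example, a single random stopping time confines the actions when the blocks are very long.

\begin{theorem}[Lower Bound in Three Dimensions]\label{thm:three}
For all $N\ge2$ and $T\ge1$, we have $V_3(N,T)\ge c\sqrt{T\min\{N,T^{1/7}\}}$.
\end{theorem}
\begin{proof}
Let $K=\lfloor\min\{N/2,T^{1/7}\}\rfloor$ and $m=\lfloor\sqrt{T/K}\rfloor\ge K^3$. Draw $\tau$ uniformly from $\{1,\dots,K\}$ and erase all blocks after block $\tau$. In block $j$ use $\ell_t=\chi_t(1,j/K,\zeta_t)$. The actions are $(x^2/K^2,-2x/K,s)$ for $x\in\{1,\dots,K\}$ and $s=\pm1$. Rescaling these vectors into the unit ball costs a constant factor.

Fix the action $a$ with parameters $(x,s)$. Let $w_t=\chi_t\pi_t(a)$, let $W_j$ be its expected total weight in block $j$, and let $\rho=\E\Reg(a)$. We consider three swaps.

Changing $s$ to $-s$ gains $2s\sum_tw_t\zeta_t$. This has mean zero, so its expected positive part is $\E|\sum_tw_t\zeta_t|$. Lemma~\ref{lem:noise} gives $W_x\le m\rho$.

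Changing $x$ to $x-1$ gains $(2(x-j)-1)/K^2$ per unit of weight in block $j$. Use this swap on the event $\tau=x-1$. Conditionally on $\tau\ge j$, the weight in block $j$ is independent of $\tau$, and for $j<x$ the event has conditional probability at least $1/K$. Hence $S:=\sum_{j<x}(x-j)W_j\le K^3\rho$.

Changing $x$ to $x+1$ gains $(2(j-x)-1)/K^2$ per unit of weight. Hence $\sum_{j>x}W_j\le K^2\rho+W_x+3S$.

The last two bounds are trivial when $x=1$ and $x=K$, respectively. Altogether $\sum_jW_j\le(K^2+2m+4K^3)\rho\le7m\rho$. Summing over the actions and using Lemma~\ref{lem:noise} gives $\E\Swap\ge Km/28$.
\end{proof}

\section{Lower Bounds in Higher Dimensions}\label{sec:main}

\begin{theorem}[Main Lower Bound]\label{thm:main}
For every $d\ge4$ and $\nu>0$ there is $c_{d,\nu}>0$ such that, for all $N\ge2$ and $T\ge1$,
\[
V_d(N,T)\ge c_{d,\nu}\,\sqrt T\,\min\big\{N,\,T^{\frac{d-3}{d+1}}\big\}^{\frac12-\nu}.
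\]
In particular, $V_d(T)\ge T^{(d-1)/(d+1)-o(1)}$.
\end{theorem}

Let $n=d-3$. Fix $\theta\in(1/4,1/2)$, which will eventually be close to $1/2$, and let $J$ be an integer that is sufficiently large in terms of $d$ and $\theta$. Put
\[
\kappa=1-2\theta,\qquad r_j=\theta^j,\qquad r=r_J,\qquad b=\lceil\sqrt J\rceil.
\]
We write $X\lesssim Y$ for $X\le e^{O(\sqrt J)}Y$.

\subsection{Curvature That Records Distance}

We build a tree of cubes with root $[-1,1]^n$. A cube $v$ at depth $j<J$ has center $c_v$ and half-side $r_j$. Its $2^n$ children are the cubes of half-side $r_{j+1}$ in its corners. Distinct children are at $\ell_\infty$-distance at least $2\kappa r_j$. Let $Z$ be the set of centers of the $2^{nJ}$ leaves.

Fix a smooth $\varphi:\R^n\to\R$ that equals $\|z\|^2$ on $[-1-\kappa,1+\kappa]^n$ and vanishes outside $[-1-2\kappa,1+2\kappa]^n$. Define
\[
f=\sum_{j=1}^Jf_j,\qquad f_j(z)=\sum_{v\text{ at depth }j}r_j^2\,\varphi\Big(\frac{z-c_v}{r_j}\Big).
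\]

\begin{lemma}\label{lem:curv}
There is a constant $C_1$ such that $|f|\le C_1$, $\|\nabla f\|\le C_1$ and $\|\nabla^2f\|_{\mathrm{op}}\le C_1J$ everywhere. Moreover, if $z\in Z$, $0\le j\le J$ and $\kappa r_j\le\|z-x\|\le3\sqrt n\,r_j$, then
\[
\big|D_f(z,x)-j\|z-x\|^2\big|\le C_1\|z-x\|^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. Each scale much larger than $\|z-x\|$ contributes exactly $\|z-x\|^2$, and the smaller scales contribute a geometric series.

Set $\Lambda=C_1J$, $F_1(z)=\|z\|^2$, $F_2=F_1+f/\Lambda$ and $D_i=D_{F_i}$. The Hessians of $F_1$ and $F_2$ have eigenvalues in $[1,3]$. We have
\begin{equation}\label{eq:breg}
D_1(z,x)=\|z-x\|^2,\qquad \tfrac12D_1\le D_2\le\tfrac32D_1,\qquad \Lambda(D_2-D_1)=D_f.
\end{equation}

\subsection{The Adversary}

The schedule has $K=2^{nJ}$ blocks, one for each leaf, in depth-first order. In this section $T=Km^2$. Let $z_t\in Z$ be the center of the leaf of round $t$. The rounds below a node $v$ form an interval $I_v=(s,s']$, and we call $s$ and $s'$ its endpoints.

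The \emph{cut times} of a node $v$ at depth $j$ are the endpoints of the intervals of its descendants at depth $\min\{j+b,J\}$. There are at most $2^{nb}+1$ of them. For each node $v$ and each of its cut times $\tau$, toss an independent coin $\xi_{v,\tau}$ that lands heads with probability
\[
\delta=\frac1{2(J+1)(2^{nb}+1)}.
\]
On heads, erase all blocks of $I_v$ after time $\tau$. By a union bound, each block is erased with probability at most $1/2$. Note that $1/\delta\lesssim1$. The losses, before rescaling into the unit ball, are
\[
\ell_t=\chi_t\big(1,\;z_t,\;F_1(z_t)+\beta\zeta_t,\;F_2(z_t)\big)\in\R^d,
\qquad \beta=r^2m.
\]
The coin $\xi_{v,\tau}$ is independent of everything that happens in rounds $1,\dots,\tau$.

\subsection{Errors Cannot Be Repaired}

\begin{definition}[Residual]
Fix a prediction $x\in[-1,1]^n$, budgets $h_1,h_2\ge0$ and a weight sequence $(w_t)$. Let $W=\sum_tw_t$ and
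\[
\sigma=\max\big\{\sqrt{h_1},\sqrt{h_2},\dist(x,Z),r\big\},\qquad
\Phi(z)=\big(\sigma(z-x),\;D_1(z,x)-h_1,\;D_2(z,x)-h_2\big).
\]
The \emph{residual} at time $\tau$ is $R_\tau=\sum_{t\le\tau}w_t\big(\Phi(z_t)+(0,\beta\zeta_t,0)\big)\in\R^n\times\R\times\R$.
\end{definition}

\begin{lemma}[No Repair]\label{lem:repair}
There is a number $L$ with $1\le L\le e^{O(\sqrt J)}$, independent of $m,x,h_1,h_2$ and the weights, such that $\E\|R_T\|\ge\sigma^2\,\E W/L$.
\end{lemma}

\begin{proof}
Write $\Ecal=\E\|R_T\|$. Let $z^*$ be a point of $Z$ nearest to $x$. Let $v_j$ be the cube at depth $j$ that contains $z^*$, and let $\tau_j$ be the last round of $I_{v_j}$. Thus $\tau_J\le\dots\le\tau_0=T$.

Say that round $t$ has \emph{level} $j$ if $t\in I_{v_j}\setminus I_{v_{j+1}}$. In that case $2\kappa r_j\le\|z_t-z^*\|\le2\sqrt n\,r_j$. Since $z^*$ is nearest to $x$, it follows that
\[
\kappa r_j\le\|z_t-x\|\le2\sqrt n\,r_j+\sigma.
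\]
Let $k$ be the smallest $j\ge0$ with $\kappa r_j<\sqrt J\sigma$. Then $k\le J$, because $\sigma\ge r$. Call the rounds outside $I_{v_k}$ \emph{far}. A far round has level $j<k$, and so
\begin{equation}\label{eq:far}
\sqrt J\sigma\le\kappa r_j\le\|z_t-x\|\le3\sqrt n\,r_j,
\qquad \|\Phi(z_t)\|\le4\|z_t-x\|^2.
\end{equation}
We bound the weight after, before and inside $I_{v_k}$. Throughout, \eqref{eq:mart} removes the noise from expectations of linear expressions.

\medskip\noindent\textbf{Step 1: the weight after $I_{v_k}$.}
For $0\le j<k$, let
\[
M_j=\E\sum_{\tau_{j+1}<t\le\tau_j}w_t\|z_t-x\|^2.
\]
For $1\le i\le k$, define the linear functional
\[
\psi_i(u,y_1,y_2)=(i-b/2)\,y_1-\Lambda(y_2-y_1),
\]
whose norm is at most $CJ$. Consider a far round of level $j$. The budgets contribute $O(J\sigma^2)$ to $\psi_i(\Phi(z_t))$, which is $O(\|z_t-x\|^2)$ by \eqref{eq:far}. Lemma~\ref{lem:curv} and \eqref{eq:breg} therefore give, for large $J$,
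\begin{equation}\label{eq:psi}
\psi_i(\Phi(z_t))=(i-j-b/2+e_{i,t})\|z_t-x\|^2,\qquad |e_{i,t}|\le C\le b/4.
\end{equation}

Let $v=v_{\max\{i-b,0\}}$. Then $\tau_i$ is a cut time of $v$. Let $H$ be the event that $\xi_{v,\tau_i}$ lands heads. On $H$, any active round after $\tau_i$ has level less than $i-b$, so \eqref{eq:psi} is nonnegative in that round. Since $H$ is independent of $R_{\tau_i}$,
\[
\delta\,\E\psi_i(R_{\tau_i})=\E[\mathbf 1_H\psi_i(R_{\tau_i})]
\le\E[\mathbf 1_H\psi_i(R_T)]\le CJ\Ecal.
\]
Also $\E\psi_i(R_T)\ge-CJ\Ecal$. Put $\Delta=2CJ\Ecal/\delta$. Subtracting and using \eqref{eq:psi} again,
\[
-\Delta\le\E\psi_i(R_T-R_{\tau_i})\le\sum_{j<i}(i-j-b/4)M_j.
\]
Let $S_i=\sum_{j<i}(i-j)M_j$, so that $S_0=0$ and $S_i-S_{i-1}=\sum_{j<i}M_j$. The last inequality says that $\frac b4(S_i-S_{i-1})\le S_i+\Delta$, or equivalently
\[
(1-4/b)(S_i+\Delta)\le S_{i-1}+\Delta.
\]
Iterating gives
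\begin{equation}\label{eq:out}
\sum_{j<k}M_j\le S_k\le(1-4/b)^{-J}\Delta\lesssim\Ecal.
\end{equation}
By \eqref{eq:far}, the expected weight after $I_{v_k}$ is $\lesssim\Ecal/\sigma^2$.

\medskip\noindent\textbf{Step 2: the residual at cut times.}
Let $\tau$ be a cut time of $v_k$, and now let $H$ be the event that $\xi_{v_k,\tau}$ lands heads. Let $\lambda=R_\tau/\|R_\tau\|$, or $\lambda=0$ if $R_\tau=0$. On $H$ no round in $(\tau,\tau_k]$ is active. Hence
\[
\delta\,\E\|R_\tau\|
=\E[\mathbf 1_H\ip{\lambda}{R_T}]-\E\Big[\mathbf 1_H\sum_{t>\tau_k}w_t\ip{\lambda}{\Phi(z_t)}\Big]
\le\Ecal+4\sum_{j<k}M_j.
\]
By \eqref{eq:out},
\begin{equation}\label{eq:cut}
\E\|R_\tau\|\lesssim\Ecal\qquad\text{for every cut time $\tau$ of $v_k$.}
\end{equation}

\medskip\noindent\textbf{Step 3: the weight before $I_{v_k}$.}
Every round before $I_{v_k}$ is far, so it has $D_1(z_t,x)-h_1\ge(J-1)\sigma^2$. Apply \eqref{eq:cut} to this coordinate at the left endpoint of $I_{v_k}$. The expected weight before $I_{v_k}$ is $\lesssim\Ecal/\sigma^2$.

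\medskip\noindent\textbf{Step 4: the weight inside $I_{v_k}$.}
Let $v$ be one of the at most $2^{nb}\lesssim1$ descendants of $v_k$ at depth $\min\{k+b,J\}$. Let $W_v$ be the weight in $I_v$, and let $G_v$ be the increment of the residual over $I_v$. By \eqref{eq:cut}, $\E\|G_v\|\lesssim\Ecal$. It remains to show that
\begin{equation}\label{eq:cell}
\E\|G_v\|\ge\sigma^2\,\E W_v/6.
\end{equation}
For large $J$, the definition of $k$ gives
\begin{equation}\label{eq:small}
2\sqrt n\,r_{k+b}<2\sqrt{nJ}\,\theta^b\sigma/\kappa\le\sigma/42.
\end{equation}
So the points of $Z\cap v$ are within $\sigma/42$ of each other. (If $v$ is a leaf, there is only one such point.)

Suppose first that $\sigma>r$, and fix $z\in Z\cap v$. We claim that
\[
\|\Phi(z)\|\ge\tfrac13\sigma(\sigma+\|z-x\|).
\]
If $\|z-x\|\ge\sigma/2$, this follows from the first component of $\Phi$. Otherwise $\dist(x,Z)<\sigma$, so $h_i=\sigma^2$ for some $i$, and the claim follows from $h_i-D_i(z,x)\ge\frac58\sigma^2$. For $z'\in Z\cap v$, the Hessian bounds give
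\[
\|\Phi(z')-\Phi(z)\|\le7(\sigma+\|z-x\|)\|z'-z\|\le\tfrac16\sigma(\sigma+\|z-x\|).
\]
Thus the fixed unit vector $\Phi(z)/\|\Phi(z)\|$ has inner product at least $\sigma^2/6$ with every such $\Phi(z')$. Taking its inner product with $\E G_v$ proves \eqref{eq:cell}.

Suppose instead that $\sigma=r$. Then \eqref{eq:small} forces $k+b>J$, so $v$ is a leaf. The middle component of $G_v$ is $Y=\gamma W_v+\beta\sum_{t\in I_v}w_t\zeta_t$ for a nonrandom number $\gamma$, and $\E Y=\gamma\,\E W_v$. By Lemma~\ref{lem:noise},
\[
r^2\,\E W_v\le\beta\,\E\Big|\sum_{t\in I_v}w_t\zeta_t\Big|\le\E|Y|+|\gamma|\,\E W_v\le2\,\E|Y|.
\]
This proves \eqref{eq:cell} in the remaining case. Adding the bounds from Steps 1, 3 and 4 gives $\sigma^2\,\E W\lesssim\Ecal$.
\end{proof}

\subsection{The Action Set}

We now choose actions for which a large residual implies a large regret. The set has to contain a profitable swap for each of its own members, including those on its boundary.

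Let $\eta=1/(20L)$. Let $\mathcal X\subset[-1,1]^n$ be an $\eta r$-net of the cube with at most $(C/(\eta r))^n$ points. Put $h(\alpha)=6ne^{1-\alpha}$, and let $\Gamma=\{1,1+\eta,1+2\eta,\dots,\bar\alpha\}$, where $\bar\alpha$ is the first term with $h(\bar\alpha)\le\eta r^2$. Then $\bar\alpha=O(J)$.

For each $x\in\mathcal X$ and $\alpha_1,\alpha_2\in\Gamma$, the set $\Acal$ contains the vector
\[
a=\Big(\sum_{i=1}^2\big[\alpha_i(\ip{\nabla F_i(x)}{x}-F_i(x))+h(\alpha_i)\big],\;
-\sum_{i=1}^2\alpha_i\nabla F_i(x),\;\alpha_1,\;\alpha_2\Big).
\]
Its loss is
\begin{equation}\label{eq:loss}
\ip{a}{\ell_t}=\chi_t\Big(\sum_{i=1}^2\big[\alpha_iD_i(z_t,x)+h(\alpha_i)\big]+\alpha_1\beta\zeta_t\Big).
\end{equation}
We have $|\Acal|\lesssim r^{-n}$ and $\|a\|=O(J)$. The set $\Acal$ does not depend on $m$.

\begin{lemma}\label{lem:convert}
For every learner and every $a\in\Acal$, we have $\E\Reg(a)\ge2\eta^2r^2\,\E\sum_t\chi_t\pi_t(a)$.
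\end{lemma}

The proof is in Appendix~\ref{app:main}. It tests the three components of the residual by moving $x$, $\alpha_1$ and $\alpha_2$ in turn. Theorem~\ref{thm:main} follows by summing over the actions and choosing $J$ and $m$, which we do in the same appendix.

\section{An Improved Upper Bound}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $d\ge2$ and $T\ge2$. On every compact convex $\Pcal\subseteq B_d(1)$, some learner has full swap regret $O(T^{d/(d+2)}\log^2T)$ against every loss sequence. By Lemma~\ref{lem:full}, the same bound holds for $V_d(T)$.
\end{theorem}

We discretize $\Pcal$ and give each point a width, which controls how much regret noise can cause at that point.

\begin{lemma}\label{lem:cover}
For every $\eps\in(0,1]$ there is a finite list of points $p_i\in\Pcal$ and widths $\omega_i>0$, with $\sum_i\omega_i\le C\eps^{-(d-2)/2}\log^2(2/\eps)$, such that the following holds. For every $\mu\in B_d(1)$ there is an $i$ with
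\[
\ip{p_i-q}{\mu}\le7\eps-\frac{\eps}{\omega_i}\|p_i-q\|\qquad\text{for all }q\in\Pcal.
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:upper}. The negative term in the lemma absorbs all but $O(\omega_i/\eps)$ of the noise at $p_i$. The total regret is then $\tilde O(\eps T+\eps^{-d/2})$. The argument uses the minimax theorem, and we make no claim about running time.

\section{Discussion on Optimality}

The table lists the resulting bounds on the exponent of $T$ in $V_d(T)$. The lower bound for $d\le2$ is the usual one for external regret.
\begin{center}
\begin{tabular}{lccccc}
\hline
 & $d\le2$ & $d=3$ & $d=4$ & $d=5$ & any $d\ge4$\\
\hline
Lower bound & $1/2$ & $4/7$ & $3/5$ & $2/3$ & $1-2/(d+1)$\\
Upper bound & $1/2$ & $3/5$ & $2/3$ & $5/7$ & $1-2/(d+2)$\\
\hline
\end{tabular}
\end{center}
We have not closed the gap of one dimension. It is the coordinate that we spend on $F_2$, and Step~1 of Lemma~\ref{lem:repair} depends on that coordinate.

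Theorem~\ref{thm:main} also limits the forecasting subroutine of \citet{BMS14}. Suppose that a forecaster announces finitely supported distributions $\rho_t$ on $B_d(1)$, and let $\mathrm{Cal}=\sum_y\|\sum_t\rho_t(y)(\ell_t-y)\|$ be its calibration error.

\begin{corollary}\label{cor:cal}
For fixed $d\ge4$, every forecaster has $\mathrm{Cal}\ge T^{(d-1)/(d+1)-o(1)}$ on some sequence in $B_d(1)$.
\end{corollary}
\begin{proof}
In the game of Theorem~\ref{thm:main}, answer each forecast $y$ with a best response $a(y)$. Then $\ip{a(y)-a'}{\ell_t}\le\ip{a(y)-a'}{\ell_t-y}$ for every $a'$, and so $\Swap\le2\,\mathrm{Cal}$.
\end{proof}

\appendix

\section{Deferred Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Distinct cubes at depth $i\ge1$ are at $\ell_\infty$-distance at least $2\kappa r_{i-1}>4\kappa r_i$. So the terms of $f_i$ have disjoint supports, and
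\[
|f_i|\le Cr_i^2,\qquad\|\nabla f_i\|\le Cr_i,\qquad\|\nabla^2f_i\|_{\mathrm{op}}\le C.
\]
Summing over $i$ gives the first claim.

For the second, choose a constant $i_0$ with $3\sqrt n\,\theta^{i_0}\le\kappa$. Suppose that $1\le i\le j-i_0$, and let $v$ be the cube at depth $i$ containing $z$. Then $\|z-x\|\le\kappa r_i$, so both points lie in the cube of half-side $(1+\kappa)r_i$ around $c_v$. On that cube $f_i=\|\cdot-c_v\|^2$, and hence $D_{f_i}(z,x)=\|z-x\|^2$. Each of the at most $i_0$ remaining indices $i\le j$ has $|D_{f_i}(z,x)|\le C\|z-x\|^2$. Finally,
\[
\sum_{i>j}|D_{f_i}(z,x)|\le C\sum_{i>j}\big(r_i^2+r_i\|z-x\|\big)=O(\|z-x\|^2),
\]
because $r_j\le\|z-x\|/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Let $a$ have parameters $(x,\alpha_1,\alpha_2)$. Form the residual with $h_i=h(\alpha_i)$ and $w_t=\chi_t\pi_t(a)$, and write $R_T=(\sigma U,Y_1,Y_2)$.

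\emph{Moving $x$.} Suppose that $W>0$. Let $\bar z=\sum_tw_tz_t/W$, and choose $x'\in\mathcal X$ within $\eta r$ of $\bar z$. The function $z\mapsto D_i(z,x)-D_i(z,x')$ is affine. By \eqref{eq:loss} and \eqref{eq:breg}, replacing $x$ by $x'$ gains
\[
W\sum_i\alpha_i\big(D_i(\bar z,x)-D_i(\bar z,x')\big)
\ge\frac{\alpha_1+\alpha_2}2\,W\big(\|\bar z-x\|^2-3\eta^2r^2\big).
\]
Since $\alpha_i\ge1$ and $\Reg(a)\ge0$, we get $\Reg(a)\ge W(\|\bar z-x\|^2-3\eta^2r^2)$. Now use $\|U\|=W\|\bar z-x\|$, the inequality $y^2\ge\eta\sigma y-\eta^2\sigma^2/4$, and $r\le\sigma$:
\begin{equation}\label{eq:U}
\eta\sigma\|U\|\le\Reg(a)+4\eta^2\sigma^2W.
\end{equation}
This also holds when $W=0$.

\emph{Moving $\alpha_i$.} Let $s=\pm1$. If $\alpha_i-s\eta\in\Gamma$, then replacing $\alpha_i$ by $\alpha_i-s\eta$ gains
\[
s\eta Y_i-Wh_i(e^{s\eta}-1-s\eta)\ge s\eta Y_i-\eta^2\sigma^2W.
\]
So $\eta(sY_i)^+\le\Reg(a)+\eta^2\sigma^2W$ for each available sign. Both signs are available unless $\alpha_i$ is an endpoint of $\Gamma$.

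If $\alpha_i=1$, then $s=-1$ is available. Here $h_i=6n\ge D_i(z_t,x)$, so $\E Y_i\le0$ and $\E|Y_i|\le2\,\E Y_i^-$.

If $\alpha_i=\bar\alpha$, then $s=1$ is available. Here $\E Y_i\ge-h_i\,\E W\ge-\eta\sigma^2\,\E W$, so $\E|Y_i|\le2\,\E Y_i^++\eta\sigma^2\,\E W$.

In all cases,
\begin{equation}\label{eq:Y}
\eta\,\E|Y_i|\le2\,\E\Reg(a)+3\eta^2\sigma^2\,\E W.
\end{equation}
Combining Lemma~\ref{lem:repair} with \eqref{eq:U} and \eqref{eq:Y}, and recalling that $1/L=20\eta$,
\[
20\eta^2\sigma^2\,\E W\le\eta\,\E\|R_T\|\le5\,\E\Reg(a)+10\eta^2\sigma^2\,\E W.
\]
The lemma follows because $\sigma\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\theta$ so that $\log2/\log(1/\theta)>1-\nu$. Let $N^*=\min\{N,T^{n/(n+4)}\}$, and note that $n/(n+4)=(d-3)/(d+1)$. When $N^*$ is bounded by a constant, the claim follows from Theorem~\ref{thm:three}. So assume that $N^*$ is large.

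Fix a constant $C_2\ge2$ such that $|\Acal|\le e^{C_2\sqrt J}\theta^{-nJ}$ for all large $J$. Take the largest $J$ for which this bound is at most $N^*$. Then $|\Acal|\le N$ and, as $N^*\to\infty$,
\[
K=2^{nJ}=(N^*)^{\log2/\log(1/\theta)-o(1)},\qquad e^{O(\sqrt J)}=(N^*)^{o(1)}.
\]
Moreover, $T\ge(N^*)^{(n+4)/n}\ge4r^{-n-4}\ge4Kr^{-4}$. Set $m=\lfloor\sqrt{T/K}\rfloor$. Then $m\ge\frac12\sqrt{T/K}\ge r^{-2}$, so $\beta\ge1$.

Run the adversary for $Km^2$ rounds and pad with zeros. Lemmas~\ref{lem:convert} and~\ref{lem:noise} give $\E\Swap\ge\eta^2r^2Km^2/2$. The actions have norm $O(J)$ and the losses have norm $O(\beta)=O(r^2m)$. After rescaling both into the unit ball,
\[
V_d(N,T)\ge\frac{c\,\eta^2Km}{J}\ge e^{-O(\sqrt J)}\sqrt{KT}\ge(N^*)^{1/2-\nu}\sqrt T
\]
for all sufficiently large $N^*$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
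For $\mu\in B_d(1)$, define the gap and the cap
\[
g_\mu(p)=\ip p\mu-\min_{q\in\Pcal}\ip q\mu,\qquad Q_\mu=\{p\in\Pcal:g_\mu(p)\le\eps\}.
\]
Let $\omega(\mu)$ be the smallest number of the form $2^k\sqrt\eps$, with $k\ge0$ an integer, that is at least $\diam Q_\mu$. Then $\omega(\mu)\le4$. Let $\Pi$ be the Euclidean projection onto $\Pcal$, and let $y$ be uniform on $B_d(4)$. We first show that
\begin{equation}\label{eq:cap}
\Pr[g_\mu(\Pi y)\le2\eps]\ge c\,\omega(\mu)\,\eps^{(d-2)/2}.
\end{equation}

If $\|\mu\|\le\eps$, the probability is one. Otherwise put $u=\mu/\|\mu\|$ and $s=\sqrt{\eps/\|\mu\|}\in[\sqrt\eps,1]$, and consider
\[
\Omega=\{q-tu+v:\ q\in Q_\mu,\ 1\le t\le2,\ \|v\|\le s\}\subseteq B_d(4).
\]
For $y=q-tu+v\in\Omega$ and $p=\Pi y$, the inequality $\ip{y-p}{q-p}\le0$ gives
\[
t\ip u{p-q}\le s\|q-p\|-\|q-p\|^2\le s^2/4.
\]
Hence $g_\mu(p)\le\eps+\|\mu\|s^2/4\le2\eps$.

To bound the volume of $\Omega$, let $\lambda$ be the diameter of the projection of $Q_\mu$ onto $u^\perp$. The width of $Q_\mu$ along $u$ is at most $s^2\le s$, so $\lambda+s\ge\max\{\diam Q_\mu,\sqrt\eps\}\ge\omega(\mu)/2$. The projection of $\Omega$ onto $u^\perp$ contains the $s$-neighborhood of a segment of length $\lambda$. Every nonempty fiber of $\Omega$ along $u$ has length at least one. So $\Omega$ has volume at least $c(\lambda+s)s^{d-2}$, which proves \eqref{eq:cap}.

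Take an $\eps$-net of $B_d(1)$ with at most $(3/\eps)^d$ points. For each of the $O(\log(2/\eps))$ possible widths $\omega$, draw $\lceil C\omega^{-1}\eps^{-(d-2)/2}\log(2/\eps)\rceil$ independent copies of $\Pi y$ and give them width $\omega$. The total width is as claimed. By \eqref{eq:cap} and a union bound, with positive probability every $\mu$ in the net has a point $p_i$ with $\omega_i=\omega(\mu)$ and $g_\mu(p_i)\le2\eps$.

Fix such $\mu$ and $i$, and let $p^*$ minimize $g_\mu$. For $q\in\Pcal$, contracting $q$ towards $p^*$ until it lies in $Q_\mu$ shows that $\|q-p^*\|\le\omega_i\max\{1,g_\mu(q)/\eps\}$. Applying this to both $q$ and $p_i$ gives $\|p_i-q\|\le\omega_i(3+g_\mu(q)/\eps)$. Therefore
\[
\ip{p_i-q}{\mu}=g_\mu(p_i)-g_\mu(q)\le5\eps-\frac\eps{\omega_i}\|p_i-q\|.
\]
Passing from the net to an arbitrary $\mu$ adds at most $2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
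Round the losses to a finite $1/T$-net of $B_d(1)$. This changes the swap regret by at most $2$. Take the list from Lemma~\ref{lem:cover}, and consider the following finite zero-sum game. The learner chooses a rule that selects an index $i_t$ from the past losses, and the adversary chooses a loss sequence. The learner pays
\[
\sum_i\max_{q\in\Pcal}\sum_{t:\,i_t=i}\ip{p_i-q}{\ell_t}.
\]

Against a given distribution on sequences, let $\mu_t=\E[\ell_t\mid\ell_1,\dots,\ell_{t-1}]$, and let $i_t$ be the index that Lemma~\ref{lem:cover} assigns to $\mu_t$. Let $n_i$ be the number of uses of $i$, and let $G_i=\sum_{t:\,i_t=i}(\ell_t-\mu_t)$. The $i$-th term of the payment is at most
\[
7\eps n_i+2\big(\|G_i\|-\eps n_i/\omega_i\big)^+
\le7\eps n_i+2\sqrt d\sum_e\big(\ip e{G_i}-\gamma_in_i\big)^+,
\]
where $\gamma_i=\eps/(\omega_i\sqrt d)$ and $e$ ranges over the $2d$ signed coordinate vectors.

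The index $i_t$ is determined by the past. Applying Hoeffding's lemma conditionally in each round gives $\E\exp\big(2\gamma_i(\ip e{G_i}-\gamma_in_i)\big)\le1$. Since $y^+\le\exp(2\gamma_iy)/(2\gamma_i)$, each positive part above has expectation at most $1/(2\gamma_i)$. The expected payment is thus at most
\[
7\eps T+\frac{2d^2}\eps\sum_i\omega_i=O\big(\eps T+\eps^{-d/2}\log^2(2/\eps)\big).
\]

By the minimax theorem, some distribution on rules achieves this bound in expectation on every sequence. In round $t$, play each $p_i$ with the probability that a rule drawn from this distribution selects $i$. By convexity of the maximum, the full swap regret of this learner is at most the expected payment. Taking $\eps=T^{-2/(d+2)}$ completes the proof.
\end{proof}

\end{document}
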